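# A Student Can Learn What No Teacher Can: Exponential Gains from Self-Distillation in Layer-Wise Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-distillation, a network is retrained from scratch on a mixture of its own predictions and the ground-truth targets. For kernel methods this only reshapes the regularization. We show that it can change what is efficiently learnable once the features are trained. We consider two-layer leaky ReLU networks with a first layer trained by gradient flow and a second layer fitted by ridge regression. On a Gaussian single-index problem in dimension $d$, direct training does essentially no better than a constant predictor. This holds for every training time and initialization scale, and for all sample sizes, widths and ensembles up to $e^{cd}$. Self-distillation of the same learner, with one fixed weighting parameter in $(0,1)$ and one training set of polynomial size, recovers the regression function up to a known scale and approaches the Bayes accuracy. With step-wise parameters, it learns every Lipschitz function of the leading principal component, for a broad class of sub-Gaussian inputs, from $O(d)$ samples in $O(\log d)$ steps. The lower bound rests on a barrier that each neuron creates by overfitting.

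## 1 Introduction

Knowledge distillation trains a student network to reproduce the outputs of a teacher network (Hinton et al., 2015). It was designed for compression, but it also helps when the student has the teacher's architecture and sees only the teacher's training data (Furlanello et al., 2018). This case is called self-distillation. It can be iterated, with each student teaching the next.

The student receives no new information, so the improvement needs an explanation. The prevailing one is regularization. For kernel ridge regression, Mobahi et al. (2020) show that pure self-distillation progressively sparsifies the solution. Borup and Andersen (2021) show that if the ground-truth targets keep weight $\alpha$, the iteration converges to the fit with penalty $\lambda/\alpha$ instead of $\lambda$. The limiting student is then a model that a tuned teacher could have been from the start.

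Neural networks also learn their features, and Borup and Andersen leave a rigorous treatment of networks open. The basic question is whether self-distillation can learn something that direct training cannot, however the latter is tuned. We answer it for layer-wise training, a standard tractable model of feature learning. The answer is yes, by an exponential margin. The teacher's predictions rotate the first layer towards the leading principal component of the inputs, and the ground-truth targets supply the function to be learned along it.

## 2 Related Work

Most theory of self-distillation concerns fixed features. Das and Sanghavi (2023) show that one step can improve on tuned ridge regression, and Pareek et al. (2024) show that repeated steps can reduce the excess risk by a factor of order $d$. Dang et al. (2026) characterize the optimal one-step gain. Lecoiu et al. (2026) prove optimality among spectral shrinkage estimators, and Wu et al. (2026) study linear self-training under spiked covariance. The view of self-distillation as a power iteration is due to Mobahi et al. (2020), and we build on it.

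For feature learning, the closest result is that of Allen-Zhu and Li (2023). On multi-view data, with a prescribed training procedure, they prove that self-distillation lowers the test error from about $0.5\mu$ to at most $0.26\mu$, where $\mu$ is a parameter of the data. Ensembling does at least as well in their model. Panigrahi et al. (2025) show that low-degree components of a teacher's intermediate checkpoints help a student learn sparse parities, but their teacher can itself solve the task. Sarnthein et al. (2023) observe empirically that distilling even a random teacher produces useful features.

Our learner follows the layer-wise schemes of Damian et al. (2022) and Ba et al. (2022), but the first layer may be trained for arbitrarily long. Single-index models with spiked covariance are studied by Ba et al. (2023) and Mousavi-Hosseini et al. (2023). The guarantee of Ba et al. for $n\asymp d$ and information exponent $k$ asks for a spike larger than $d^{1-1/k}$, whereas a constant spike suffices here. Jones-McCormick et al. (2025) show that explicit principal component analysis on unlabeled data can improve exponentially on random initialization, for online SGD on one neuron with a known link. In our results no such step is built in: it emerges from self-distillation.

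The difficulty of periodic targets for gradient methods goes back to Shamir (2018). The negative results of Mousavi-Hosseini et al. (2023), Jones-McCormick et al. (2025) and Barzilai and Shamir (2026) concern population or online dynamics. They do not suffice for our comparison, because self-distillation reuses its sample, and reuse can itself be beneficial (Dandi et al., 2024; Kovačević et al., 2026). We therefore prove a lower bound on a fixed sample for unlimited time. Barrier arguments of a different, entropic kind are used for tensor PCA by Ben Arous et al. (2020).

**Our Contributions.** We prove that

- direct layer-wise training fails on periodic single-index targets at all training times, even with exponentially many samples and neurons (Theorem 4.1);
- self-distillation with the same hyperparameters and the same $\alpha\in(0,1)$ in every step learns such a target with polynomially many samples, neurons and steps (Theorem 4.3);
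- with step-wise parameters, it learns any Lipschitz link from a number of samples linear in $d$, without Gaussian assumptions (Theorem 4.4).

To our knowledge, this is the first super-polynomial separation between self-distillation and tuned direct training of the same learner. Section 5 adds a lower bound for joint training on the population loss. All proofs are in Appendix A.

**Notation.** For $z,z'\in\mathbb R^n$, let $\langle z,z'\rangle_n=\frac1n\sum_i z_iz_i'$, with norm $\|z\|_n$. We write $\bar z$ for the mean of $z$ and $\tilde z=z-\bar z\mathbf 1$ for its centered version. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend only on the activation and on the sub-Gaussian constant of the inputs.

## 3 Problem Setup

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times[-1,1]$. The inputs form the rows of $X\in\mathbb R^{n\times d}$ and the targets form $\mathbf y\in\mathbb R^n$. The regression function is
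$$f^\star(x)=\mathbb E[y\mid x]=g(\langle u,x\rangle),$$
where the unit vector $u$ and the link $g:\mathbb R\to[-1,1]$ are unknown. We put $P=I-uu^\top$ and measure the excess risk $\mathcal R(f)=\mathbb E(f(x)-f^\star(x))^2$. The best constant has excess risk $\operatorname{Var}f^\star$.

### 3.1 Self-Distillation of Two-Layer Networks

Fix $\gamma\in(0,1)$ and let $\sigma(p)=\max(p,\gamma p)$. We consider networks
$$f(x)=a_0+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad \|w_j\|=1. \tag{1}$$
The hyperparameters are the width $m$, the biases $b_j$, signs $s_j\in\{\pm1\}$, an initialization scale $r>0$, a training time $T\in[0,\infty]$ and a penalty $\lambda>0$. Training on targets $z\in\mathbb R^n$ has two stages.

*Stage 1.* Each $w_j$ is drawn uniformly from the sphere, independently of the data and the targets. For time $T$ it follows
$$\dot w_j\in s_j\,(I-w_jw_j^\top)\,\partial F_{b_j/r}(w_j),\qquad F_\beta(w)=\frac1n\sum_{i=1}^n\tilde z_i\,\sigma(\langle w,x_i\rangle+\beta). \tag{2}$$
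The derivative is taken term by term, with $\partial\sigma(0)=[\gamma,1]$. Any absolutely continuous solution is allowed, and $T=\infty$ means any limit point. Up to a change of time, (2) is spherical gradient flow on the squared loss of $\bar z+\iota\sum_js_j\sigma(r\langle w_j,x\rangle+b_j)$ in the limit $\iota\to0$ of small initial output weights.

*Stage 2.* With these directions in (1), we minimize $\frac12\|f(X)-z\|_n^2+\frac\lambda2\|a\|^2$ over $a_0$ and $a=(a_1,\dots,a_m)$. This is kernel ridge regression with a learned kernel.

We iterate as in Borup and Andersen (2021). The network $f^{(t)}$ is trained from a fresh initialization on the targets
$$z^{(1)}=\mathbf y,\qquad z^{(t)}=\alpha^{(t)}\mathbf y+(1-\alpha^{(t)})\,\mathbf y^{(t-1)}\quad(t\ge2),\qquad\text{where }\mathbf y^{(t)}=f^{(t)}(X). \tag{3}$$
Only the predictions on the training inputs pass from one step to the next. We call the first step *direct training*.

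### 3.2 Data Models

In the **periodic model** with frequency $\omega$, we have $x\sim N(0,\Sigma)$ with $\Sigma=\frac12(I+uu^\top)$. The law of $y$ given $x$ depends only on $\langle u,x\rangle$, and $\mathbb Ey^2\ge1/20$. The link has period $2\pi/\omega$ and mean zero over a period.

In the **principal component model** with parameters $\theta\in(0,1)$ and $L,D\ge1$, we assume the following.

- The input is centered, and its projections on unit vectors have bounded sub-Gaussian norm.
- Its covariance satisfies $\Sigma u=u$, and all other eigenvalues are at most $1-\theta$.
- The link is $L$-Lipschitz, and $y$ has a conditional density given $x$ that is bounded by $D$.
- $\mathbb E[y\,Px]=0$. This is automatic for elliptical inputs, and whenever $Px$ is independent of $\langle u,x\rangle$.

## 4 Main Results

We first show that direct training fails in the periodic model. We then show that self-distillation succeeds, with a fixed and with a step-wise weighting parameter, and we close with an example.

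### 4.1 Direct Training for an Unlimited Time

**Theorem 4.1.** *There are constants $c,\delta_0,\omega_0>0$ with the following property. Consider the periodic model with $\omega_0\le\omega\le\sqrt d$, put $N=e^{c\omega^2}$, and let $n,m\le N$. With probability at least $1-e^{-cd}$, simultaneously for all biases, all signs, all $r>0$ and all $T\in[0,\infty]$, Stage 1 on the targets $\mathbf y$ returns directions with*
$$\|Pw_j\|\ge\delta_0\quad\text{for all }j.$$
*Every network (1) with such directions and $m^{-1/2}\sum_j|a_j|\le N$ satisfies*
$$\mathcal R(f)\ge\operatorname{Var}f^\star-1/N .$$

Stage 2 gives $\|a\|\le\lambda^{-1/2}$, so the theorem covers every $\lambda\ge N^{-2}$. It also covers rescaled outputs and weighted ensembles, as long as the total width and total output weight are at most $N$. The biases, $r$, $T$ and $\lambda$ may be tuned with knowledge of the test error.

The reason is overfitting. At a random direction, sampling noise gives $F_\beta$ a gradient of order $\sqrt{d/n}$. A neuron that moves a constant distance therefore gains a correlation of this order. On the boundary of a small cap around $\pm u$ there is less room to overfit, and the signal is still exponentially weak. The correlation there is lower than what the neuron has already gained, so an ascending neuron never enters the cap.

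The case $T=0$ shows that self-distillation with frozen random features and weights in $[0,1]$ fails too, since it changes only the output layer.

### 4.2 Self-Distillation with a Fixed Weighting Parameter

Our positive results use a *grid network*. It has one neuron for each pair $(s_j,b_j)\in\{\pm1\}\times\{\pm h,\pm2h,\dots,\pm B\}$, so $m=4B/h$. With small initialization its neurons align, a familiar effect (Maennel et al., 2018). Define
$$v(z)=\frac1n\sum_{i=1}^n\tilde z_i\,x_i .$$

**Lemma 4.2.** *For a grid network with $r\max_i\|x_i\|<h$, $T=\infty$ and $v(z)\ne0$, Stage 1 almost surely returns $w_j=s_j\,v(z)/\|v(z)\|$ for all $j$.*

**Theorem 4.3.** *Consider the periodic model with $y\in\{\pm1\}$ and $g(p)=\sin(\sqrt d\,p)$. There is a constant $K$ such that the following holds for $n=d^K$. There are a grid network of width at most $d^{2K}$ and numbers $r,\lambda,\alpha\in[d^{-2K},1)$, depending only on $d$ and $\gamma$, for which self-distillation with $T=\infty$ and these same parameters in every step satisfies*
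$$\mathcal R\Big(\frac{f^{(\tau)}}{\alpha\tau}\Big)\le\frac1d\qquad\text{at step }\tau=d,$$
*with probability tending to one as $d\to\infty$. In particular, the error of the classifier $\operatorname{sgn}f^{(\tau)}$ is within $d^{-1/2}$ of the Bayes error.*

On this distribution, Theorem 4.1 gives excess risk at least $\frac12-o(1)$ for direct training up to sample size, width and output weight $e^{cd}$. The two theorems together are the exponential separation.

The proof shows that the vectors $v_t=v(z^{(t)})$, with directions $\hat v_t$, obey
$$v_{t+1}\approx\frac{\Sigma v_t}{\langle\hat v_t,\Sigma\hat v_t\rangle}.$$
The first teacher has fitted only noise. Each student nevertheless halves the tangent of the angle to $\pm u$, without losing amplitude. After $O(\log d)$ steps the first layer is inside the cap that direct training cannot enter. From then on, each step adds about $\alpha f^\star$ to the predictions.

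### 4.3 Step-Wise Weighting Parameters and General Links

The mechanism needs neither Gaussian inputs nor a special link. If the ground-truth targets are reintroduced only in the last step, a linear number of samples is enough.

**Theorem 4.4.** *Consider the principal component model. Let $\varepsilon\in(0,1)$,*
$$n\ge C\,d\,\Big(\frac{L}{\theta\varepsilon}\Big)^{C},\qquad \tau=\Big\lceil\frac C\theta\log(nD)\Big\rceil .$$
*There are a grid network of width polynomial in $n$ and $D$, a scale $r$ and a final penalty $\lambda^{(\tau)}$, none depending on $u$ or $g$, with the following property. Take $T=\infty$. In the steps $t<\tau$ use $\lambda=1$ and $\alpha^{(t)}=0$, and in the last step use*
$$\alpha^{(\tau)}=\frac{\varrho}{\varrho+\sqrt\varepsilon/7},\qquad\varrho=\|\tilde{\mathbf y}^{(\tau-1)}\|_n .$$
*Then, with probability at least $0.99$,*
$$\mathcal R\Big(\bar{\mathbf y}+\frac{f^{(\tau)}-\bar{\mathbf y}}{\alpha^{(\tau)}}\Big)\le\varepsilon .$$
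*If the first network is instead distilled from the constant teacher $\bar{\mathbf y}$ (the fit with $\lambda=\infty$) with a weighting parameter $M\ge400\,nD\,9^{\tau}$, then on the same event $\mathcal R(f^{(\tau)})\le\varepsilon$ without rescaling.*

The information exponent of $g$ does not enter. The last statement uses one weight outside $[0,1]$, as is also allowed by Borup and Andersen (2021) and Pareek et al. (2024).

### 4.4 Illustrative Example

Let $x\sim N(0,\frac12(I+uu^\top))$ and $y=\frac12\sin(\omega\langle u,x\rangle)+\frac12V$, with independent noise $V$ uniform on $[-1,1]$. For large $\omega$ this distribution belongs to both models, with $\theta=\frac12$, $L=\omega/2$ and $D=1$, and $\operatorname{Var}f^\star$ is close to $1/8$. For a fixed excess risk $\varepsilon<1/8$, Theorems 4.1 and 4.4 give the following comparison.

| Frequency | Direct training fails for all $n,m$ up to | Samples for self-distillation | Steps |
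|---|---|---|---|
| $\omega=\log d$ | $d^{\,c\log d}$ | $d\,(\log d)^{C}$ | $O(\log d)$ |
| $\omega=\sqrt d$ | $e^{cd}$ | $d^{\,C}$ | $O(\log d)$ |

## 5 Joint Training of Both Layers

The periodic model is also hard when all parameters are trained together on unlimited data. Let $f_\Theta(x)=\sum_ja_j\sigma(\langle w_j,x\rangle+b_j)$, with unconstrained parameters $\Theta=(a_j,w_j,b_j)_{j\le m}$. With the output bias kept at its optimum, the population objective is $\frac12\operatorname{Var}(f_\Theta(x)-y)+\frac\lambda2\|\Theta\|^2$.

**Proposition 5.1.** *Let the model and $N$ be as in Theorem 4.1, with $m\le N$. Suppose that $f_{\Theta_0}$ is constant, as under symmetric initialization. Suppose also that each initial $w_j$ has a uniform direction, that $\|w_j\|\ge\|\Theta_0\|/N$, and that $0<\|\Theta_0\|\le N$. With probability at least $1-e^{-cd}$, gradient flow from $\Theta_0$ satisfies $\mathcal R(a_0+f_\Theta)\ge\operatorname{Var}f^\star-1/N$ for all $\lambda\ge0$, all $a_0$ and all times up to $N$.*

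This statement is weaker than Theorem 4.1, because it concerns the population loss and a finite horizon.

## 6 Conclusion

For layer-wise trained networks, self-distillation can achieve what tuning the regularization, training longer, widening and ensembling cannot. The power iteration that sparsifies a kernel solution acts here on the first layer and selects a feature. The ground-truth targets then turn this feature into a predictor.

### 6.1 Future Research Directions

We have not proved a separation for joint training on a finite sample, and this is the main open problem. Our positive results use small initialization, where Stage 1 is explicitly solvable, and their polynomial exponents are not optimized. They also require the target to depend on the leading principal component. It would be interesting to treat several directions, and to decide whether large gains are possible for isotropic inputs.

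## References

Allen-Zhu, Z. and Li, Y. (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*.

Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., Wu, D., and Yang, G. (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*.

Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., and Wu, D. (2023). Learning in the presence of low-dimensional structure: A spiked random matrix perspective. *NeurIPS*.

Barzilai, D. and Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

Ben Arous, G., Gheissari, R., and Jagannath, A. (2020). Algorithmic thresholds for tensor PCA. *Annals of Probability*.

Borup, K. and Andersen, L. N. (2021). Even your teacher needs guidance: Ground-truth targets dampen regularization imposed by self-distillation. *NeurIPS*.

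Damian, A., Lee, J. D., and Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. *COLT*.

Dandi, Y., Troiani, E., Arnaboldi, L., Pesce, L., Zdeborová, L., and Krzakala, F. (2024). The benefits of reusing batches for gradient descent in two-layer networks. *ICML*.

Dang, H., Patil, P., and Rinaldo, A. (2026). Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565.

Das, R. and Sanghavi, S. (2023). Understanding self-distillation in the presence of label noise. *ICML*.

Furlanello, T., Lipton, Z., Tschannen, M., Itti, L., and Anandkumar, A. (2018). Born again neural networks. *ICML*.

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*.

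Hinton, G., Vinyals, O., and Dean, J. (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.

Jones-McCormick, T., Jagannath, A., and Sen, S. (2025). Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849.

Kovačević, F., Ji, H. C., Wu, D., Soltanolkotabi, M., and Mondelli, M. (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.

Lecoiu, R., Mukherjee, D., and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Maennel, H., Bousquet, O., and Gelly, S. (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.

Mobahi, H., Farajtabar, M., and Bartlett, P. L. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.

Mousavi-Hosseini, A., Wu, D., Suzuki, T., and Erdogdu, M. A. (2023). Gradient-based feature learning under structured data. *NeurIPS*.

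Panigrahi, A., Liu, B., Malladi, S., Risteski, A., and Goel, S. (2025). Progressive distillation induces an implicit curriculum. *ICLR*.

Pareek, D., Du, S. S., and Oh, S. (2024). Understanding the gains from repeated self-distillation. *NeurIPS*.

Sarnthein, F., Bachmann, G., Anagnostidis, S., and Hofmann, T. (2023). Random teachers are good teachers. *ICML*.

Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *JMLR*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, M., Yang, A. Y., and Sun, Q. (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.

## A Proofs

We use symmetrization, contraction, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and three further facts. The first two are in Vershynin (2018), and the third is due to Haussler (1995).

- For $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$.
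- For sub-Gaussian inputs, $\nu\le1$ and $n\ge Cd/\nu^2$, the empirical second moment and covariance matrices are within $\nu$ of $\Sigma$, with probability at least $1-Ce^{-cn\nu^2}$.
- A subset of $\{0,1\}^n$ of VC dimension $V$ whose elements are at pairwise Hamming distance at least $k$ has at most $e(V+1)(2en/k)^V$ elements.

Throughout, $U=\langle u,x\rangle$.

### A.1 Proof of Theorem 4.1

Put $\varpi(\delta)=C\omega e^{-\delta^2\omega^2/4}$, with $C$ sufficiently large.

**Lemma A.1.** *In the periodic model, let $w\neq0$, $\|Pw\|\ge\delta\|w\|$ and $\delta\omega\ge2$. If $k$ is 1-Lipschitz and $|\chi|\le1$, then*
$$|\mathbb Ey|\le\varpi(\delta),\qquad|\operatorname{Cov}(y,k(\langle w,x\rangle))|\le\varpi(\delta)\|w\|,\qquad\|\mathbb E[y\,\chi(\langle w,x\rangle)\,x]\|\le\varpi(\delta).$$

*Proof.* We may take $\|w\|=1$. Given $S=\langle w,x\rangle$, the variable $U$ is Gaussian with variance $\|Pw\|^2/(2\operatorname{Var}S)\ge\delta^2/2$. Hence $|\mathbb E[e^{il\omega U}\mid S]|\le e^{-l^2\delta^2\omega^2/4}$. Moreover,
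$$\mathbb E[xe^{il\omega U}\mid S]=\big(\mathbb E[x\mid S]+il\omega\operatorname{Cov}(x,U\mid S)\big)\,\mathbb E[e^{il\omega U}\mid S],$$
where $\mathbb E\|\mathbb E[x\mid S]\|\le1$ and $\|\operatorname{Cov}(x,U\mid S)\|\le1$.

The Fourier series $g(U)=\sum_{l\ne0}g_le^{il\omega U}$ has $|g_l|\le1$ and converges in Gaussian $L^2$. Summing over $l$ gives $|\mathbb E[y\mid S]|\le\varpi(\delta)$ and $\mathbb E\|\mathbb E[yx\mid S]\|\le\varpi(\delta)$. Since $\operatorname{Var}k(S)\le1$, all three claims follow. ∎

Let $\sigma'(p)=\gamma+(1-\gamma)1\{p>0\}$ and $\kappa=\sqrt{d/n}$, and define
$$G_\beta(w)=\frac1n\sum_iy_i\,\sigma'(\langle w,x_i\rangle+\beta)\,x_i,\qquad G^\circ_\beta(w)=G_\beta(w)-\mathbb EG_\beta(w).$$

**Lemma A.2.** *In the periodic model, fix a unit vector $w_0$ and $\rho\in(0,1]$, and let $n\ge d/2$ and $\rho^2d\ge2$. With probability at least $1-3e^{-\rho^2d}$, for all $\beta\in\mathbb R$ and all $w\in\mathbb R^d$ with $\|w-w_0\|\le2\rho$,*
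$$\|G^\circ_\beta(w)-G^\circ_\beta(w_0)\|\le C_1\rho^{1/6}\kappa,\qquad|\langle w,G^\circ_\beta(w)\rangle|\le C_1\rho^{1/6}\kappa,$$
*where $C_1$ is a constant.*

*Proof. Step 1: chaining.* Let $\ell(k)=\log(en/k)$. Let $\Gamma$ be the least number such that, for every $k$, all submatrices of $k$ rows of $X$ have norm at most $\Gamma(\sqrt d+\sqrt{k\ell(k)})$. There are at most $e^{k\ell(k)}$ such submatrices. The singular value bound and a union bound give $\mathbb P(\Gamma>C+s/\sqrt d)\le Ce^{-s^2/2}$, so $\|\Gamma\|_{L^{2d}}\le C$.

Condition on the data. Let $\mathcal S$ be a set of vectors, each a difference of the indicator vectors of two affine half-spaces on the sample, and each with at most $k_0$ nonzero entries. For independent random signs $\epsilon_i$ and $1\le q\le d$, we claim that
$$\Big\|\max_{\chi\in\mathcal S}\Big\|\sum_i\epsilon_iy_i\chi_ix_i\Big\|\,\Big\|_{L^q(\epsilon)}\le C\Gamma\sqrt{dk_0}\,\ell(k_0)\le C\Gamma\sqrt{dn}\,(k_0/n)^{1/4}. \tag{4}$$

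To prove this, put $k_l=2^{-l}k_0$ and stop at the first $l$ with $k_l\le d$. Half-spaces have VC dimension $d+1$. By Haussler's bound, $\mathcal S$ has a Hamming net of radius $k_l$ and size at most $e^{Cd\ell(k_l)}$. At level zero we use the net $\{0\}$. Write each $\chi$ as a sum of increments between successive nets plus a remainder.

An increment at level $l\ge1$ has at most $3k_l$ nonzero entries, each bounded by 2, and $k_l>d/2$. The projection of its signed sum on any unit vector is therefore sub-Gaussian with parameter $C\Gamma\sqrt{k_l\ell(k_l)}$. Take the maximum over all increments and over a $\frac12$-net of the sphere with $5^d$ points. Level $l$ then contributes at most $C\Gamma\sqrt{dk_l}\,\ell(k_l)$.

The remainder has at most $k_l\le d$ nonzero entries, where $l$ is the last level. It contributes at most $2\sqrt{k_l}\,\Gamma(\sqrt d+\sqrt{k_l\ell(k_l)})$, which obeys the same bound. Summing over the levels proves (4).

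*Step 2: few activations change.* Take $q=\rho^2d$, and let $\mathcal S$ consist of the vectors
$$\chi_i=1\{\langle w,x_i\rangle+\beta>0\}-1\{\langle w_0,x_i\rangle+\beta>0\}.$$
If $\chi_i\ne0$, then $|\langle w_0,x_i\rangle+\beta|\le\rho^{2/3}$ or $|\langle w-w_0,x_i\rangle|>\rho^{2/3}$. The density of $\langle w_0,x\rangle$ is at most one. Let $\Delta_n$ be the Kolmogorov distance between its law and its empirical law. The largest support size $k_0$ in $\mathcal S$ satisfies
$$k_0/n\le2\rho^{2/3}+2\Delta_n+4\rho^{2/3}\|X\|^2/n .$$
By DKW, $\|\Delta_n\|_{L^q}\le C\sqrt{q/n}\le C\rho$, and hence $\|k_0/n\|_{L^q}\le C\rho^{2/3}$. Symmetrization, (4) and Cauchy–Schwarz show that $\sup_{w,\beta}\|G_\beta^\circ(w)-G^\circ_\beta(w_0)\|$ has $L^q$ norm at most $C\rho^{1/6}\kappa$.

*Step 3: the radial component.* By (4) with $k_0=n$, the $L^q$ norm of $\sup_\beta\|G_\beta^\circ(w_0)\|$ is at most $C\kappa$. To bound $\sup_\beta|\langle w_0,G^\circ_\beta(w_0)\rangle|$, symmetrize and sort the sample by $\langle w_0,x_i\rangle$. The supremum is then controlled by partial sums of independent symmetric variables. Lévy's and Khintchine's inequalities bound its $L^q$ norm by $C\sqrt{q/n}=C\rho\kappa$.

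By Markov's inequality, each of the three suprema exceeds $e$ times its $L^q$ bound with probability at most $e^{-q}$. It remains to use
$$\langle w,G^\circ_\beta(w)\rangle=\langle w,G^\circ_\beta(w)-G^\circ_\beta(w_0)\rangle+\langle w-w_0,G^\circ_\beta(w_0)\rangle+\langle w_0,G^\circ_\beta(w_0)\rangle.\qquad∎$$

*Proof of Theorem 4.1.* Fix a neuron with initial direction $w_0$. We show that, outside an event of probability $C(n+1)e^{-c'd}$, all its trajectories keep $\|Pw\|\ge\delta_0$, for all $\beta$ and both signs. The constant $c'$ does not depend on $c$. Since $n,m\le e^{cd}$, a union bound then proves the first claim when $c$ is small and $\omega_0$ is large.

*Case $n<d/2$.* Write $w_0=x_0/\|x_0\|$ with an independent $x_0\sim N(0,I/2)$. The flow stays in the span of $x_0,\dots,x_n$, because the component orthogonal to this span solves a homogeneous linear equation and starts at zero. With the required probability, the matrix with columns $Px_i$ has smallest singular value at least a constant times $\sqrt d$, and $\sum_i\langle u,x_i\rangle^2\le Cd$. Every $w$ in the span then has $|\langle u,w\rangle|\le C\|Pw\|$. This suffices if $\delta_0$ is small.

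*Case $n\ge d/2$.* With the required probability, $|\langle u,w_0\rangle|\le\frac12$, $\|X\|\le3\sqrt n$ and $\|\mathbf y\|_n^2\ge1/40$.

Let $\Pi$ be the projection on $\{u,w_0\}^\perp$. Given $w_0$ and all $(\langle u,x_i\rangle,\langle w_0,x_i\rangle,y_i)$, the vectors $\Pi x_i$ are independent with law $N(0,\Pi/2)$. As $\beta$ varies, $\Pi G_\beta(w_0)$ takes at most $n+1$ values. Each is a centered isotropic Gaussian vector in dimension $d-2$, with coordinate variance at least $\gamma^2/(80n)$. A chi-square tail bound gives, with the required probability,
$$\inf_\beta\|G_\beta(w_0)\|\ge c_0\kappa \tag{5}$$
for a constant $c_0>0$.

Choose $\rho\le1/10$ with $C_1\rho^{1/6}\le c_0/8$. Then choose $\delta_0\le\rho$ with $(C_1+3)\delta_0^{1/6}\le c_0\rho/16$, and small enough for the first case. Because $\kappa\ge N^{-1/2}$, for small $c$ and large $\omega_0$ we have
$$\varpi:=\varpi(\delta_0)\le c_0\rho\kappa/64 .$$
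Apply Lemma A.2 at $w_0$ with parameters $\rho$ and $\delta_0$, and at $\pm u$ with parameter $\delta_0$. By Hoeffding's inequality we may also assume $|\bar{\mathbf y}|\le\varpi+\delta_0\kappa$.

We first bound the values of $F_\beta$. Since the targets are centered, we may subtract $\sigma(\beta)$ from each activation in (2). For unit $w$ this gives
$$\Big|F_\beta(w)-\int_0^1\langle w,G_{\beta/s}(w)\rangle\,ds\Big|\le3|\bar{\mathbf y}|.$$
A unit vector with $\|Pw\|=\delta_0$ is within $2\delta_0$ of $u$ or $-u$. Lemmas A.1 and A.2 therefore give
$$|F_\beta(w)|\le C_1\delta_0^{1/6}\kappa+\varpi+3|\bar{\mathbf y}|\le\frac{c_0\rho\kappa}8\qquad\text{if }w=w_0\text{ or }\|Pw\|=\delta_0. \tag{6}$$

We next bound the speed from below. Almost surely, at most $d$ sample points lie on any affine hyperplane, and any $d$ or fewer sample points are linearly independent. Every assignment of the values $\gamma$ and $1$ to the points at the kink is thus realized by an arbitrarily small perturbation $w'$ of $w$. So each $\xi\in\partial F_\beta(w)$ is within $3|\bar{\mathbf y}|$ of a convex combination of such vectors $G_\beta(w')$.

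All $w'$ with $\|w'-w_0\|\le2\rho$ satisfy $\|Pw'\|\ge\|w'\|/2$. For unit $w$ with $\|w-w_0\|\le\rho$, the two lemmas and (5) now give
$$\|(I-ww^\top)\xi\|\ge\|\xi\|-|\langle w,\xi\rangle|\ge c_0\kappa-2C_1\rho^{1/6}\kappa-3\varpi-6|\bar{\mathbf y}|\ge\frac{c_0\kappa}2. \tag{7}$$

Along (2), the derivative of $s_jF_\beta(w)$ equals $\|\dot w\|^2$ almost everywhere. Kinks do not contribute, since an absolutely continuous function has derivative zero almost everywhere on its zero set. To reach $\|Pw\|=\delta_0$, a trajectory must first leave the ball of radius $\rho$ around $w_0$. By (7), $s_jF_\beta$ has then increased by at least $c_0\rho\kappa/2$. By (6) at $w_0$, it is at least $3c_0\rho\kappa/8$ from that time on. By (6) again, the trajectory never reaches $\|Pw\|=\delta_0$.

*The risk.* By Lemma A.1,
$$\mathcal R(f)\ge\operatorname{Var}(f-f^\star)\ge\operatorname{Var}f^\star-2\operatorname{Cov}(f,y)\ge\operatorname{Var}f^\star-2N\varpi(\delta_0).$$
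For small $c$ and large $\omega_0$ we have $2N\varpi(\delta_0)\le1/N$. ∎

### A.2 Aligned Networks

*Proof of Lemma 4.2.* Since $|b_j|/r>\max_i\|x_i\|$, no pre-activation changes sign. The flow is $\dot w_j=s_j\sigma'(b_j)(I-w_jw_j^\top)v(z)$. The cosine $\chi$ of the angle between $w_j$ and $s_jv(z)$ solves $\dot\chi=\sigma'(b_j)\|v(z)\|(1-\chi^2)$. It converges to 1 unless it starts at $-1$. ∎

Call a grid network *aligned with* a unit vector $v$ if $w_j=s_jv$ for all $j$. Replacing $v$ by $-v$ only permutes the neurons. Expanding each neuron around $p=0$ shows that such a network equals $\phi(\langle v,x\rangle)$, where
$$\phi(p)=\phi_0+\phi_1p+\psi(p),\qquad\psi(p)=\frac{1-\gamma}{\sqrt m}\sum_ja_j\,(\pm p-|b_j|)_+, \tag{8}$$
with signs depending on $j$ and with $\phi_1=m^{-1/2}\sum_ja_js_j\sigma'(b_j)$. At most a fraction $R/B$ of the neurons have $|b_j|\le R$. Hence, for every $R>0$,
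$$\frac1{\sqrt m}\sum_{|b_j|\le R}|a_j|\le\|a\|\sqrt{R/B}. \tag{9}$$
The identity $\sigma(p)-\sigma(-p)=(1+\gamma)p$ shows that $\phi(p)=p$ is represented by $a_j=2s_j/((1+\gamma)\sqrt m)$, a vector of norm at most 2.

Let $A_v$ map targets to the fitted values of Stage 2 for a network aligned with $v$. It is a symmetric contraction that fixes $\mathbf 1$, so it commutes with centering. The normal equations give
$$\langle z,A_vz\rangle_n=\|A_vz\|_n^2+\lambda\|a\|^2. \tag{10}$$
Write $\mathbf g=f^\star(X)$.

**Lemma A.3.** *Let $x$ be centered and sub-Gaussian with $\Sigma\preceq I$ and $\operatorname{Var}U=1$. Let $g$ be $L$-Lipschitz with $L\ge1$, and let $\eta\in(0,\frac12]$. There are $h,\lambda_0,\delta\in[c(\eta/L)^C,1)$, not depending on $n$, with the following property. For $n\ge Cd$, $B\ge17/\eta$ and $\lambda=\lambda_0/B$, with probability at least $1-C/(\delta\sqrt n)$ we have $\|X\|\le2\sqrt n$, and for all unit $v$ within $\delta$ of $u$ or $-u$:*

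*(a) $\|A_v\mathbf g-\mathbf g\|_n\le\eta$ and $\|A_v(\mathbf y-\mathbf g)\|_n\le\eta$;*

*(b) every network $f$ aligned with $v$ and with $\|f(X)\|_n^2+\lambda\|a\|^2\le4$ satisfies $\sqrt{\mathcal R(f)}\le\|f(X)-\mathbf g\|_n+\eta$.*

*Proof.* Let $\mathbf e=\mathbf y-\mathbf g$. We work on the event that $\|X\|\le2\sqrt n$ and that the following three quantities are at most $\delta$:

- the Wasserstein-1 distance between the empirical law of $Xu$ and the law of $U$;
- $|\bar{\mathbf e}|$;
- $\sup_{b\ge0}|\langle\mathbf e,(\pm Xu-b)_+\rangle_n|$.

Each has expectation at most $C/\sqrt n$. For the first, integrate the difference of the distribution functions. For the third, write $(p-b)_+=\int_b^\infty1\{p>s\}\,ds$. In both cases the expectation is at most $Cn^{-1/2}\int_0^\infty\mathbb P(|U|>s)^{1/2}ds$. The event thus has the stated probability.

Assume $\|v-u\|\le\delta$ and put $\mathbf p=Xv$. Then $\|\mathbf p\|_n\le2$ and $\|\mathbf p-Xu\|_n\le2\delta$.

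*A growth bound.* For an aligned network, let $J^2=\|f(X)\|_n^2+\lambda\|a\|^2$. By (9), $|\psi'(p)|\le J\sqrt{|p|/\lambda_0}$. Hence $\frac1n\sum_i|\psi(p_i)|\le3J/\sqrt{\lambda_0}$, and
$$\frac{4J}{\sqrt{\lambda_0}}\ge\frac1n\sum_i|\phi_0+\phi_1p_i|\ge\mathbb E|\phi_0+\phi_1U|-3\delta|\phi_1|.$$
The expectation is at least $\max(|\phi_0|,|\phi_1|\,\mathbb E|U|/2)$, and $\mathbb E|U|\ge c$. For small $\delta$ we obtain
$$|\phi_0|+|\phi_1|\le\frac{CJ}{\sqrt{\lambda_0}},\qquad|\phi'(p)|\le\frac{CJ(1+|p|)}{\sqrt{\lambda_0}}. \tag{11}$$

*Approximation.* Take $h=\eta/(8L)$ and a grid point $R_0\in[16/\eta,17/\eta]$. Let $g_h$ interpolate $g$ linearly at the grid points in $[-R_0,R_0]$, and be constant on each side of this interval. By Chebyshev's inequality,
$$\|g_h(\mathbf p)-\mathbf g\|_n\le2Lh+4/R_0+2L\delta\le5\eta/8$$
when $\delta\le\eta/(16L)$.

The function $g_h$ is a constant plus a combination of $2R_0/h$ functions $|p-b|$, with coefficients bounded by $L$. Since $(1-\gamma)|p|=\sigma(p)+\sigma(-p)$, it is an aligned network with $\|a\|^2\le CBR_0L^2/h^2$. Choose $\lambda_0=c\eta^2h^2/(R_0L^2)$, so that $\lambda\|a\|^2\le\eta^2/4$. Comparing the ridge fit with $g_h$ gives $\|A_v\mathbf g-\mathbf g\|_n\le\eta$.

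*Noise.* Let $f$ be the fit to $\mathbf e$, so that $J^2=\langle\mathbf e,\phi(\mathbf p)\rangle_n$ by (10). We have $|e_i|\le2$ and $(|p|-b)_+\le p^2/(4b)$. Therefore
$$|\langle\mathbf e,(\pm\mathbf p-b)_+\rangle_n|\le\min(5\delta,2/b).$$
By Cauchy–Schwarz in (8),
$$\langle\mathbf e,\psi(\mathbf p)\rangle_n^2\le\frac{\|a\|^2}{B}\int_0^\infty\min(5\delta,2/b)^2\,db\le\frac{20\,\delta J^2}{\lambda_0}.$$
The affine part of $\phi$ contributes at most $\delta|\phi_0|+10\delta|\phi_1|$ to $J^2$. With (11), this gives $J\le C\sqrt{\delta/\lambda_0}$. Part (a) follows when $\delta\le c\lambda_0\eta^2$.

*Generalization.* Let $J\le2$ and $\Lambda_1=C(L+\lambda_0^{-1/2})$. By (11), $|(\phi-g)(p)|\le\Lambda_1(1+|p|)^2$ and $|(\phi-g)'(p)|\le\Lambda_1(1+|p|)$. For $S\ge1$, multiply $(\phi-g)^2$ by a 1-Lipschitz cutoff that equals one on $[-S,S]$ and vanishes outside $[-S-1,S+1]$. The product is $C\Lambda_1^2S^4$-Lipschitz.

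The empirical law of $\mathbf p$ is within Wasserstein distance $4\delta$ of the law of $\langle v,x\rangle$. Bounding the discarded tail by a fifth moment, we get
$$\mathbb E(\phi-g)^2(\langle v,x\rangle)\le\|(\phi-g)(\mathbf p)\|_n^2+C\Lambda_1^2(S^4\delta+S^{-1}).$$
Take $S=\delta^{-1/5}$. Replacing $v$ by $u$ inside $g$, on both sides, changes the norms by at most $3L\delta$ in total. Hence $\sqrt{\mathcal R(f)}\le\|f(X)-\mathbf g\|_n+C\Lambda_1\delta^{1/10}$. The choice $\delta=c(\eta/\Lambda_1)^{10}$ proves (b) and meets the earlier conditions on $\delta$. ∎

### A.3 Proof of Theorem 4.3

*Parameters.* Take $h,\lambda_0,\delta$ from Lemma A.3 with $L=\sqrt d$ and $\eta=d^{-2}$. Put $R=2\sqrt d$ and $\Lambda=4+9\sqrt{R/\lambda_0}$. These numbers and their inverses are bounded by a fixed power of $d$, independent of $n$. Let $n=d^K$, with $K$ sufficiently large in terms of that power. Let $B$ be a multiple of $h$ in $[n,n+1]$, and set
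$$\lambda=\frac{\lambda_0}B,\qquad r=\frac h{2R},\qquad\Delta=\frac{d^2}{\sqrt n},\qquad\alpha=\Lambda\Delta,\qquad\tau=d.$$
Then $\sqrt\lambda\le\alpha$ and $\alpha\tau\le1/d$. Write $v_t=v(z^{(t)})$ and $\hat v_t=v_t/\|v_t\|$.

*A good event.* With probability $1-o(1)$, the conclusions of Lemma A.3 hold, $\max_i\|x_i\|\le R$, and $|\bar{\mathbf y}|+|\bar{\mathbf g}|\le\alpha$. We need two more properties, each also of probability $1-o(1)$.

First, let $\operatorname{Cov}_n$ denote empirical covariance. For all hinges $k(x)=(\langle v,x\rangle-b)_+$ with $\|v\|=1$ and $0\le b\le R$,
$$|\operatorname{Cov}_n(k,y)-\operatorname{Cov}(k,y)|+\|\operatorname{Cov}_n(k,x)-\operatorname{Cov}(k,x)\|\le\Delta. \tag{12}$$
Indeed, let $Z$ be $1$, $y$ or a coordinate of $x$. Symmetrization and contraction bound the expected uniform deviation of the sample mean of $Zk$ by $C((\mathbb EZ^2\|x\|^2)^{1/2}+R)/\sqrt n\le C\sqrt{d/n}$. The sample mean of $k$ is at most 2 when $\|X\|\le2\sqrt n$. Summing over the coordinates and applying Markov's inequality proves (12).

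Second,
$$\frac1{d\sqrt n}\le|\langle u,v_1\rangle|\le\|Pv_1\|\le\sqrt{d/n}. \tag{13}$$
Indeed, $\sqrt n\langle u,v_1\rangle$ converges in law to $N(0,1)$, by Lemma A.1 and the Berry–Esseen theorem. Given $Xu$ and $\mathbf y$, the vector $Pv_1$ has law $N(0,\|\tilde{\mathbf y}\|_n^2P/(2n))$, and $\|\tilde{\mathbf y}\|_n\to1$ in probability.

By Lemma 4.2, $f^{(t)}$ is aligned with $\hat v_t$ as long as $v_t\ne0$. Step 3 verifies this condition inductively.

*Step 1: the size of the networks.* Let $J_t^2=\|\tilde{\mathbf y}^{(t)}\|_n^2+\lambda\|a^{(t)}\|^2$ and $\mathbf p=X\hat v_t$. Only the hinges with $|b_j|\le R$ in (8) are active on the sample. By (9), their total weight is some $W\le J_t\sqrt{R/\lambda_0}$.

A linear function is a difference of two hinges, so (12) gives $\|\tilde{\mathbf p}\|_n\ge\frac12$. Hence $|\phi_1|\le2J_t+4W$. On the sample, $f^{(t)}$ is therefore a constant plus a combination of hinges in the directions $\pm\hat v_t$, of total weight at most $\Lambda J_t$.

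By (13), $\|P\hat v_1\|\ge\frac12$. Then (10), (12) and Lemma A.1 give
$$J_1^2=\operatorname{Cov}_n(f^{(1)},y)\le\Lambda J_1\big(\Delta+\varpi(\tfrac12)\big)\le2\alpha J_1 .$$
For $t\ge2$, (10) gives $J_t\le\|\tilde z^{(t)}\|_n\le\alpha+J_{t-1}$. Thus
$$J_t\le(t+1)\alpha. \tag{14}$$

*Step 2: the recursion.* By Stein's lemma, $\operatorname{Cov}(k,x)$ is parallel to $\Sigma\hat v_t$ for each hinge in the directions $\pm\hat v_t$. By Step 1 and (12), there is a scalar $\vartheta$ with
$$\|v(\mathbf y^{(t)})-\vartheta\,\Sigma\hat v_t\|\le\alpha J_t .$$
Test the normal equations of Stage 2 against the network $\phi(p)=p$, whose coefficients have norm at most 2. This gives
$$\big|\|v_t\|-\langle\hat v_t,v(\mathbf y^{(t)})\rangle\big|=|\langle z^{(t)}-\mathbf y^{(t)},\mathbf p\rangle_n|\le2\lambda\|a^{(t)}\|\le2\alpha J_t .$$
Put $c_t=\langle\hat v_t,\Sigma\hat v_t\rangle^{-1}\in[1,2]$. The last two displays imply $\|v(\mathbf y^{(t)})-c_t\Sigma v_t\|\le7\alpha J_t$.

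By (3), $v_{t+1}=\alpha v_1+(1-\alpha)v(\mathbf y^{(t)})$. Here $\|v_1\|\le\alpha$ and $\|v(\mathbf y^{(t)})\|\le2J_t$. With (14), we conclude that
$$\|v_{t+1}-c_t\Sigma v_t\|\le\epsilon:=C\alpha^2\tau\qquad(t<\tau). \tag{15}$$

*Step 3: alignment.* Let $\pi_t=|\langle u,v_t\rangle|$ and $o_t=\|Pv_t\|$. By (15),
$$\pi_{t+1}\ge c_t\pi_t-\epsilon,\qquad o_{t+1}\le c_to_t/2+\epsilon.$$
By (13), $\tau\epsilon/\pi_1\le C\Lambda^2d^7/\sqrt n\le\delta/12$ for large $K$. Inductively, $\pi_t\ge\pi_1-t\epsilon\ge\pi_1/2>0$, and so $\pi_{t+1}\ge\frac34c_t\pi_t$. Therefore
$$\frac{o_{t+1}}{\pi_{t+1}}\le\frac23\,\frac{o_t}{\pi_t}+\frac{2\epsilon}{\pi_1}.$$
Since $o_1/\pi_1\le d^{3/2}$, there is $t_0=O(\log d)$ with $o_t/\pi_t\le\delta$ for $t_0\le t\le\tau$. For these steps, $\hat v_t$ is within $\delta$ of $u$ or $-u$.

*Step 4: accumulation of the signal.* Let $A_t=A_{\hat v_t}$ and $E_t=\tilde{\mathbf y}^{(t)}-\alpha t\,\tilde{\mathbf g}$. From (3),
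$$E_t=A_tE_{t-1}+\alpha(A_t\tilde{\mathbf y}-\tilde{\mathbf g})+\alpha(t-1)(A_t\tilde{\mathbf g}-\tilde{\mathbf g})-\alpha A_t\tilde{\mathbf y}^{(t-1)}.$$
For $t>t_0$, Lemma A.3(a) and (14) give
$$\|E_t\|_n\le\|E_{t-1}\|_n+\alpha(\tau+1)\eta+\alpha^2\tau .$$
Also $\|E_{t_0}\|_n\le3\alpha t_0$. Every $\mathbf y^{(t)}$ has mean $\bar{\mathbf y}$, so
$$\Big\|\frac{\mathbf y^{(\tau)}}{\alpha\tau}-\mathbf g\Big\|_n\le\frac{3t_0}\tau+(\tau+1)\eta+\alpha\tau+\frac{|\bar{\mathbf y}|}{\alpha\tau}+|\bar{\mathbf g}|=O\Big(\frac{\log d}d\Big).$$
By (14), Lemma A.3(b) applies to $f=f^{(\tau)}/(\alpha\tau)$. Hence $\mathcal R(f)=O(\log^2d/d^2)$, which is at most $1/d$ for large $d$. The excess classification error of $\operatorname{sgn}f$ is at most $\mathbb E|f-f^\star|\le d^{-1/2}$. ∎

### A.4 Proof of Theorem 4.4

Take $h,\lambda_0,\delta$ from Lemma A.3 with $\eta=\sqrt\varepsilon/7$. Let $\nu=c\,\theta\eta\delta\le\theta/4$. The assumption on $n$ gives $n\ge Cd/\nu^2$. Put
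$$\zeta=\frac1{400\,nD},\qquad r=\frac h{4\sqrt n},\qquad\lambda^{(\tau)}=\frac{\lambda_0}B,$$
where $B$ is the first multiple of $h$ above $C\sqrt n/(\theta\nu\zeta)^2$.

Let $\tilde X$ be $X$ with centered columns, and let $\hat\Sigma=\tilde X^\top\tilde X/n$ and $H=\tilde X\tilde X^\top/n$. Let $\mu_1\ge\mu_2$ be their two largest eigenvalues. Let $\hat u$ be a leading unit eigenvector of $\hat\Sigma$. Then $q=\tilde X\hat u/\sqrt{\mu_1}$ is a leading eigenvector of $H$, with $\|q\|_n=1$ and $v(q)=\sqrt{\mu_1}\,\hat u$.

*A good event.* With probability at least $0.995$, the conclusions of Lemma A.3 hold, $\|\hat\Sigma-\Sigma\|\le\nu$ and $\|Pv(\mathbf y)\|\le\nu$. The last bound follows from $\mathbb E[yPx]=0$ by a second moment estimate. On this event,
$$\mu_1\ge\tfrac34,\qquad\mu_2/\mu_1\le1-\theta/2,\qquad\|P\hat u\|\le2\nu/\theta.$$
The third inequality follows by applying $P$ to $\hat\Sigma\hat u=\mu_1\hat u$.

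Some entry of $q$ has modulus at least one. Given $X$, the variable $\langle q,\mathbf y\rangle_n$ therefore has density at most $nD$. Outside a further event of probability $0.005$, we can choose the sign of $\hat u$ so that $\langle q,\mathbf y\rangle_n\ge\zeta$.

*Step 1: one step with $\lambda=1$.* Let $v(z)\ne0$, and put $\hat v=v(z)/\|v(z)\|$ and $\mathbf p=X\hat v$. By Lemma 4.2, the trained network is aligned with $\hat v$. Let $\Phi$ map $a$ to the centered training predictions, as an operator into $(\mathbb R^n,\|\cdot\|_n)$. Let $\Phi_0a=\phi_1\tilde{\mathbf p}$ be the contribution of the linear term in (8).

Since $|p_i|\le2\sqrt n$, (9) gives $\|\Phi-\Phi_0\|\le2(2\sqrt n/B)^{1/2}$. The centered fit is $(I-(I+\Phi\Phi^*)^{-1})\tilde z$. With $\Phi_0$ in place of $\Phi$, and $c_\gamma=(1+\gamma^2)/2$, it would equal
$$\frac{c_\gamma\langle\tilde{\mathbf p},z\rangle_n\,\tilde{\mathbf p}}{1+c_\gamma\|\tilde{\mathbf p}\|_n^2}=c_zH\tilde z,\qquad c_z=\frac{c_\gamma}{1+c_\gamma\|\tilde{\mathbf p}\|_n^2}\ge\frac16 .$$
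By the resolvent identity and the choice of $B$,
$$\|A_{\hat v}\tilde z-c_zH\tilde z\|_n\le\frac{\theta\nu}8\cdot\frac{c_z\mu_1}{1+1/\zeta}\,\|\tilde z\|_n. \tag{16}$$

*Step 2: iteration.* We argue as for the noisy power method (Hardt and Price, 2014). If $\langle q,z\rangle_n>0$, let $\tan(z)$ be the tangent of the angle between $\tilde z$ and $q$. Initially $\tan(\mathbf y)\le1/\zeta$. Whenever $\tan(z)\le1/\zeta$, (16) shows that the fit $z'=A_{\hat v}z$ satisfies
$$\langle q,z'\rangle_n\ge c_z\mu_1\Big(1-\frac{\theta\nu}8\Big)\langle q,z\rangle_n\ge\frac{\langle q,z\rangle_n}9$$
and
$$\tan(z')\le\frac{(1-\theta/2)\tan(z)+\theta\nu/8}{1-\theta\nu/8}\le\Big(1-\frac\theta4\Big)\tan(z)+\frac{\theta\nu}4 .$$
In particular $v(z')\neq0$ and $\tan(z')\le1/\zeta$, so the argument can be repeated. After $\tau-1\ge(4/\theta)\log(1/(\zeta\nu))$ steps,
$$\tilde{\mathbf y}^{(\tau-1)}=\varrho\,q',\qquad\|q'\|_n=1,\qquad\|q'-q\|_n\le2\nu,\qquad\varrho\ge9^{-\tau}\zeta .$$

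*Step 3: the last student.* By the choice of $\alpha^{(\tau)}$,
$$z^{(\tau)}=\bar{\mathbf y}\mathbf 1+\alpha^{(\tau)}(\tilde{\mathbf y}+\eta q').$$
The last network is thus aligned with the direction $\hat v$ of $v=v(\mathbf y)+\eta\,v(q')$. The two terms do not cancel along $\hat u$:
$$\langle\hat u,v\rangle=\sqrt{\mu_1}\,\big(\langle q,\mathbf y\rangle_n+\eta\langle q,q'\rangle_n\big)\ge\eta/2 .$$
On the other hand,
$$\|Pv\|\le\nu+\eta\big(\sqrt{\mu_1}\,\|P\hat u\|+4\nu\big)\le C\nu/\theta .$$
By the choice of $\nu$, the direction $\hat v$ is within $\delta$ of $u$ or $-u$.

Stage 2 is linear in the targets. Hence $\hat f=\bar{\mathbf y}+(f^{(\tau)}-\bar{\mathbf y})/\alpha^{(\tau)}$ is the fit to $\mathbf y+\eta q'$ with this first layer. Lemma A.3(a) gives $\|\hat f(X)-\mathbf g\|_n\le3\eta$. By (10), part (b) applies, and so $\sqrt{\mathcal R(\hat f)}\le4\eta\le\sqrt\varepsilon$.

*Step 4: removing the rescaling.* Distilling from the constant teacher with weight $M$ replaces the first targets by $\bar{\mathbf y}\mathbf 1+M\tilde{\mathbf y}$. The directions are unchanged, and the centered predictions in the steps $t<\tau$ are multiplied by $M$. So $q'$ and $\hat f$ are unchanged, while now $\varrho\ge1$ and $1-\alpha^{(\tau)}\le\eta$. Since $\|\hat f-\bar{\mathbf y}\|_{L^2}\le3$, we obtain $\sqrt{\mathcal R(f^{(\tau)})}\le4\eta+3\eta=\sqrt\varepsilon$. ∎

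### A.5 Proof of Proposition 5.1

With the stated probability, every initial weight satisfies $|\langle u,w_j\rangle|\le\|w_j\|/2$. Let $t$ denote time and put $\Xi_t=e^{\lambda t}\Theta_t$. The network is homogeneous of degree two in its parameters, so
$$\dot\Xi_t=-\nabla\mathcal E_t(\Xi_t),\qquad\mathcal E_t(\Xi)=\tfrac12e^{-2\lambda t}\operatorname{Var}f_\Xi-\operatorname{Cov}(f_\Xi,y).$$
The function $\mathcal E_t$ is continuously differentiable where all $w_j\ne0$. It is nonincreasing in $t$, and $\mathcal E_0(\Theta_0)=0$. Therefore
$$\int_0^t\|\dot\Xi_s\|^2ds\le-\mathcal E_t(\Xi_t)\le\operatorname{Cov}(f_{\Xi_t},y).$$

As long as $\|\Xi_t-\Theta_0\|\le\|\Theta_0\|/(10N)$, each first-layer weight of $\Xi_t$ has moved by at most a tenth of its initial norm. It is thus nonzero and satisfies $\|Pw_j\|\ge\|w_j\|/2$. By Lemma A.1,
$$|\operatorname{Cov}(f_{\Xi_t},y)|\le\varpi(\tfrac12)\sum_j|a_j|\,\|w_j\|\le\varpi(\tfrac12)\|\Theta_0\|^2 .$$
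Cauchy–Schwarz then gives $\|\Xi_t-\Theta_0\|^2\le t\,\varpi(\frac12)\|\Theta_0\|^2$. For small $c$ and large $\omega_0$ we have $\varpi(\frac12)<1/(100N^3)$, so $\Xi_t$ stays in this ball for all $t\le N$.

Finally, $f_{\Theta_t}=e^{-2\lambda t}f_{\Xi_t}$, and hence
$$\mathcal R(a_0+f_{\Theta_t})\ge\operatorname{Var}f^\star-2N^2\varpi(\tfrac12)\ge\operatorname{Var}f^\star-1/N.\qquad∎$$
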